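\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\title{A Short Proof That the Optimal Play against Hedge Is Periodic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Guo and Mu: in a rational $2\times2$ zero-sum game without dominant actions, repeated $T$ times, the optimal play against the Hedge algorithm is periodic except for its last $o(T)$ stages. First, we observe that a threshold rule rotates the state of the game around a circle, which gives the period. Then, by swapping two adjacent actions, we show that once the optimal play departs from a certain threshold rule, it repeats one action until the end. Finally, this run is short because the last action is a best response. No dynamic programming is needed. The argument also gives the form of an optimal play when the losses are irrational or the optimizing player has a dominant action.
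\end{abstract}

\section{Introduction}\label{sec1}

This paper concerns the best way to play a repeated game against the Hedge algorithm \cite{LW,FS}. Each action earns an immediate payoff and also changes every later strategy of the algorithm, so the question is one of discrete optimal control.

Work on learning algorithms in games is of two kinds. In the first, all players learn, and one asks about convergence to equilibrium \cite{CL}. In the second, one player knows the algorithm of the other and exploits it. Deng et al.\ \cite{DSS} compared the payoff of such a player with the Stackelberg value. For zero-sum games, Assos et al.\ \cite{ADD} found the optimal strategy against the continuous-time version of Hedge, and Su and Vlatakis-Gkaragkounis \cite{SV} bounded the surplus available against regularized learners.

Exact results in discrete time are fewer. Gravin et al.\ \cite{GPS} showed that, for two experts with gains in $\{0,1\}$, the adversary maximizing the regret of Hedge first alternates and then repeats one move. Anagnostou and Lambrou \cite{AL} showed that greedy play, which is eventually periodic, is optimal when each stage puts a unit loss on one option. Guo and Mu \cite{GM} treated all rational $2\times2$ zero-sum games without dominant actions. Their main theorem \cite[Theorem 5.1]{GM} says that the optimal play is periodic up to a time $t^d=T-o(T)$, and it identifies the least period.

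We know of no proof of that theorem besides the original one. It begins with an analysis of myopic play, which supplies an auxiliary ``zero path'' in the triangular graph of all reachable states. It then solves the Bellman equation backwards on both sides of this path and confines the optimal path to its neighborhood. This second part takes six lemmas and two corollaries.

Our proof looks at a single optimal play and reads it forwards. The main observation is that \emph{a departure from the right threshold rule can never be reversed}. A departure pushes the state further from the threshold, and there the same action is forced again. An early departure would therefore end the game at a state where the last action is not a best response. This observation replaces the graph, the Bellman equation, the zero path, and Lemmas 5.3--5.6 of \cite{GM}.

Several ingredients are borrowed, although all are proved below. The state variable, the comparison of two adjacent actions, and the threshold at which this comparison changes sign come from \cite{GM}; we locate the threshold by convexity in place of the three auxiliary functions of \cite[Lemma 5.1]{GM}. The single step in our Lemma \ref{persist} is essentially the contrapositive of \cite[Lemma 5.2]{GM}. That the optimal play obeys the threshold rule is \cite[Proposition 5.1]{GM}, which is derived there after the main theorem and from the same machinery. Here it is proved directly, and periodicity follows from it. Adjacent interchange is a classical tool of scheduling theory \cite{Smith}, and the coding of a rotation by two intervals is the standard description of mechanical words \cite[Chapter 2]{Lothaire}. The shape we obtain, a cycle followed by a constant run, is the one found for unit steps in \cite{GPS}.

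\textbf{Paper Organization}: Section \ref{sec2} sets up the problem, and Section \ref{sec3} computes the effect of two local changes to a play. Section \ref{sec4} treats threshold rules, and Section \ref{sec5} proves the main theorem. Section \ref{sec6}, which the proof does not use, discusses the assumptions. Section \ref{sec7} concludes.

\section{Problem Formulation}\label{sec2}

Player X chooses a row, and player Y a column, of the matrix
\[
A=\begin{pmatrix}a_{11}&a_{12}\\ a_{21}&a_{22}\end{pmatrix},
\]
and X pays the chosen entry to Y. The columns are called $L$ and $R$ and are identified with the unit vectors $e_1$ and $e_2$. A \emph{play} is a sequence $y_1,\dots,y_T\in\{L,R\}$; as in \cite{GM}, player Y uses pure actions. Player X runs Hedge with learning rate $\eta>0$, so that at stage $t$ row $i$ has probability
\[
x_{i,t}=\frac{\exp(-\eta\sum_{\tau<t}e_i^\top Ay_\tau)}{\sum_{j=1}^2\exp(-\eta\sum_{\tau<t}e_j^\top Ay_\tau)}.
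\]
A play is \emph{optimal} if it maximizes the total payoff $\sum_{t=1}^T x_t^\top Ay_t$. There may be several optimal plays. The \emph{first optimal play} is the earliest of them in dictionary order, with $L$ before $R$. A positive integer $n$ is a \emph{period} of a finite or infinite sequence if any two terms $n$ places apart are equal.

Put
\[
p=a_{11}-a_{21},\qquad q=a_{22}-a_{12},\qquad \delta_1=a_{11}-a_{12},\qquad \delta_2=a_{21}-a_{22}.
\]
In the notation of \cite{GM}, $p=\Delta_1$ and $q=-\Delta_2$. We make three assumptions.

First, neither player has a dominant action, that is, $pq>0$ and $\delta_1\delta_2<0$. Exchanging the rows if necessary, we take $p,q>0$. Since $\delta_1-\delta_2=p+q$, we then have $\delta_1>0>\delta_2$.

Second, $p/q$ is rational, as it is when $A$ is rational. Let $T^\ast$ be the denominator of $q/(p+q)$ in lowest terms. For integers $p,q$, this is the period given in \cite{GM}:
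\[
T^\ast=\frac{p+q}{\gcd(p,q)}=\frac{\operatorname{lcm}(p,q)}{p}+\frac{\operatorname{lcm}(p,q)}{q}.
\]

Third, in asymptotic statements $A$ is fixed, while $\eta\to0$ and $\eta T\to\infty$ as $T\to\infty$. This includes the rates of order $T^{-1/2}$ used in \cite{GM}; see Subsection \ref{rate}.

\section{Method: Two Local Changes to a Play}\label{sec3}

The \emph{state} $s_t$ is the cumulative loss of the second row minus that of the first row before stage $t$. Thus
\[
s_1=0,\qquad s_{t+1}=\begin{cases}s_t-p,& y_t=L,\\ s_t+q,& y_t=R.\end{cases}
\]
Hedge plays $x_{1,t}=\sigma(s_t)$, where $\sigma(s)=e^{\eta s}/(1+e^{\eta s})$. The payoffs of the two actions at state $s$ are therefore
\[
r(s,L)=a_{21}+p\,\sigma(s),\qquad r(s,R)=a_{22}-q\,\sigma(s).
\]
We shall test an optimal play against just two kinds of change.

\textbf{Changing the last action.} This affects only the last payoff. The difference $r(s,L)-r(s,R)=\delta_2+(p+q)\sigma(s)$ is strictly increasing in $s$ and vanishes at
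\begin{equation}\label{sstar}
s^\ast=\frac1\eta\ln\Big(-\frac{\delta_2}{\delta_1}\Big)=o(T).
\end{equation}
Hence every optimal play satisfies
\begin{equation}\label{last}
s_T\le s^\ast\ \text{ if } y_T=R,\qquad s_T\ge s^\ast\ \text{ if } y_T=L.
\end{equation}

\textbf{Swapping adjacent actions.} From state $s$, both $LR$ and $RL$ lead to $s-p+q$, so a swap affects only two payoffs. Replacing $LR$ by $RL$ changes the total payoff by
\begin{align}
G(s)&=r(s,R)+r(s+q,L)-r(s,L)-r(s-p,R)\nonumber\\
&=p\,[\sigma(s+q)-\sigma(s)]-q\,[\sigma(s)-\sigma(s-p)],\label{gain}
\end{align}
and replacing $RL$ by $LR$ changes it by $-G(s)$.

\section{Main Results I: Periodicity of Threshold Rules}\label{sec4}

For a real number $\lambda$, the \emph{$\lambda$-rule} prescribes $R$ at states $s<\lambda$ and $L$ at states $s\ge\lambda$.

\begin{theorem}\label{rotation}
Suppose that the $\lambda$-rule is followed forever from a state in $W_\lambda=[\lambda-p,\lambda+q)$. Then the states and the actions have period $T^\ast$. Moreover, $T^\ast$ is the least period of every block of at least $2T^\ast$ consecutive actions.
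\end{theorem}

\begin{proof}
The rule adds $q$ on $[\lambda-p,\lambda)$ and subtracts $p$ on $[\lambda,\lambda+q)$, so the state stays in $W_\lambda$. Either step adds $q$ modulo $p+q$, and $W_\lambda$ is a half-open interval of length $p+q$. Consequently
\begin{equation}\label{return}
s_{t+n}=s_t\iff \frac{nq}{p+q}\in\mathbb Z\iff T^\ast\mid n.
\end{equation}
So the states have period $T^\ast$, and so do the actions they determine.

Suppose that a block of at least $2T^\ast$ actions has a period $n<T^\ast$. Then $y_{t+n}=y_t$ for $T^\ast$ consecutive values of $t$, and hence for all $t$. It follows that $s_{t+n}-s_t$ does not depend on $t$. This difference must be zero because the states are bounded, which contradicts \eqref{return}.
\end{proof}

\begin{remark}
Myopic best response is the $s^\ast$-rule. Outside $W_{s^\ast}$ it moves the state towards $W_{s^\ast}$, in steps too short to jump over it. The state thus enters $W_{s^\ast}$ within $\lceil|s^\ast|/\min\{p,q\}\rceil=o(T)$ steps. Since $\sigma$ is injective, Theorem \ref{rotation} also recovers the periodicity theorem for myopic play \cite[Theorem 4.1]{GM}.
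\end{remark}

\section{Main Results II: Periodicity of the Optimal Play}\label{sec5}

The following statement contains \cite[Theorem 5.1]{GM}, which is stated under the standing assumption $p<q$, together with its extension there to rational matrices.

\begin{theorem}\label{main}
Let $y_1,\dots,y_T$ be the first optimal play. There is a time $t^d\in\{0,\dots,T\}$ with
\begin{equation}\label{tail}
T-t^d<2+\max\Big\{\frac{s^\ast}{q},\,-\frac{s^\ast}{p}\Big\}=o(T)
\end{equation}
such that $y_1,\dots,y_{t^d}$ has period $T^\ast$ and the remaining actions are all equal. For large $T$, the least period of $y_1,\dots,y_{t^d}$ is $T^\ast$. If $p\ne q$ and $T$ is large, the same conclusions hold for every optimal play.
\end{theorem}

The proof has two lemmas. The first finds the threshold, and the second shows that a departure from it is permanent.

\subsection{The Threshold of the Swap}

\begin{lemma}\label{threshold}
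There is a number $c\in(-q,p)$ such that $G(s)$ has the sign of $c-s$ for every real $s$.
\end{lemma}

\begin{proof}
By \eqref{gain}, $G(s)/(pq)$ is the slope of the chord of $\sigma$ over $[s,s+q]$ minus the slope of its chord over $[s-p,s]$. Since $\sigma''=\eta^2\sigma(1-\sigma)(1-2\sigma)$, the function $\sigma$ is strictly convex on $(-\infty,0]$ and strictly concave on $[0,\infty)$. Hence $G(-q)>0>G(p)$.

Put $z=e^{\eta s}$, $\alpha=p(e^{\eta q}-1)$ and $\beta=q(1-e^{-\eta p})$. Then \eqref{gain} reads
\[
G(s)=\frac{z}{1+z}\Big(\frac{\alpha}{1+e^{\eta q}z}-\frac{\beta}{1+e^{-\eta p}z}\Big).
\]
So $G(s)$ has the sign of $\alpha(1+e^{-\eta p}z)-\beta(1+e^{\eta q}z)$. This affine function of $z$ is positive at $e^{-\eta q}$ and negative at $e^{\eta p}$. It is therefore strictly decreasing, and its zero $e^{\eta c}$ lies between these points.
\end{proof}

\subsection{The Shape of the Optimal Play}

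Call stage $t$ a \emph{departure} if $y_t$ is not the action that the $c$-rule prescribes at $s_t$.

\begin{lemma}\label{persist}
Consider the first optimal play, or any optimal play that never visits the state $c$. If stage $t<T$ is a departure, then $y_{t+1}=y_t$, and stage $t+1$ is a departure too.
\end{lemma}

\begin{proof}
\textbf{Case 1}: $y_t=L$ and $s_t<c$. If $y_{t+1}=R$, swapping the two actions gains $G(s_t)>0$, which is impossible. So $y_{t+1}=L$, and $s_{t+1}=s_t-p<c$.

\textbf{Case 2}: $y_t=R$ and $s_t\ge c$. If $y_{t+1}=L$, swapping the two actions gains $-G(s_t)$. For $s_t>c$ this gives a better play, and for $s_t=c$ it gives an optimal play earlier in dictionary order. The hypothesis excludes both. So $y_{t+1}=R$, and $s_{t+1}=s_t+q>c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $t^d$ be the number of stages before the first departure, with $t^d=T$ if there is none. Put $k=T-t^d$. If $k=0$, then \eqref{tail} is clear. Otherwise, by Lemma \ref{persist}, the last $k$ actions are all equal. They are either $R$'s starting from a state at least $c$, or $L$'s starting from a state below $c$. By \eqref{last} and $-q<c<p$, the two cases give, respectively,
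\[
s^\ast\ge s_T\ge c+(k-1)q>(k-2)q
\qquad\text{and}\qquad
s^\ast\le s_T<c-(k-1)p<-(k-2)p.
\]
Together with \eqref{sstar}, this proves \eqref{tail}.

The first $t^d$ actions follow the $c$-rule from $s_1=0$, and $0\in W_c$ because $-q<c<p$. By Theorem \ref{rotation} they have period $T^\ast$. This is their least period once $t^d\ge2T^\ast$, which holds for large $T$ by \eqref{tail}.

The same argument applies to every optimal play if $c$ is not a possible state. We check this for $p\ne q$ and small $\eta$. All states lie in the discrete set $p\mathbb Z+q\mathbb Z$, which has finitely many points in $(-q,p)$. For each such point $s$, the expression \eqref{gain} is a real-analytic function of $\eta\in\mathbb R$. It is not identically zero, since as $\eta\to+\infty$ it tends to $p$, $(p-q)/2$ or $-q$, according as $s<0$, $s=0$ or $s>0$. Its zeros therefore do not accumulate at $\eta=0$. So for all small $\eta>0$, none of these points equals $c$.
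\end{proof}

\subsection{Computing the Optimal Play}

The proof of Lemma \ref{threshold} gives
\[
c=\frac1\eta\ln\frac{\alpha-\beta}{\beta e^{\eta q}-\alpha e^{-\eta p}}.
\]
The first optimal play is then determined by the single integer $t^d$: follow the $c$-rule for $t^d$ stages, take the action it does not prescribe, and repeat that action. It suffices to compare the values of $t^d$ allowed by \eqref{tail}.

\begin{example}
As in \cite[Example 5.2]{GM}, let $A=\left(\begin{smallmatrix}1&0\\-2&7\end{smallmatrix}\right)$, $T=1000$ and $\eta=\sqrt{8\ln2/T}$. Then $p=3$, $q=7$, $T^\ast=10$, $c\approx-1.33$ and $s^\ast\approx29.51$. The $c$-rule cycles through the states $0,-3,4,1,-2,5,2,-1,-4,3$, with actions $LRLLRLLLRL$. Since $c$ is not an integer, \eqref{tail} shows that every optimal play follows this cycle for at least $994$ stages.
\end{example}

\section{Discussion of the Assumptions}\label{sec6}

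\subsection{If the Ratio $p/q$ Is Irrational}

Lemmas \ref{threshold} and \ref{persist}, the bound \eqref{tail} and the invariance of $W_c$ do not use rationality. So the first optimal play still follows the $c$-rule, with its state in $W_c$, for all but the last $o(T)$ stages. This confirms the guess in \cite[Section 6.1]{GM} that the optimal play oscillates around the threshold in the irrational case as well.

\subsection{If Only Player Y Has a Dominant Action}

This case is left open in \cite[Section 6.3]{GM}. Now $s^\ast$ is undefined and \eqref{tail} is lost. However, Lemmas \ref{threshold} and \ref{persist} use only $p,q>0$. The first optimal play is therefore still one of the $T+1$ explicit plays indexed by $t^d\in\{0,\dots,T\}$.

\subsection{If $p=q$}

Here some choice among the optimal plays is necessary. We have $G(0)=0$, so $c=0$, and for large $T$ the first optimal play begins with $LRLR$. Swapping its first two actions gives an optimal play that begins with $RLLR$, and this does not have period $T^\ast=2$.

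\subsection{If the Learning Rate Is Very Small}\label{rate}

In \cite{GM} the rate is written as $\eta=O(T^{-1/2})$, and this is used in the form $s^\ast=O(\sqrt T)$, so a matching lower bound on $\eta$ is understood. Some lower bound is indeed necessary. Suppose that $\eta T\to0$ and $\delta_1+\delta_2\ne0$. Then $r(s_t,L)-r(s_t,R)\to(\delta_1+\delta_2)/2$, uniformly over all plays and stages. Changing one action shifts each later state by $p+q$. As $0<\sigma'\le\eta/4$, this changes the later payoffs by $O(\eta T)=o(1)$ in total. Hence the optimal play is constant for large $T$.

\section{Conclusion and Future Work}\label{sec7}

Two local tests are enough to prove that the optimal play against Hedge is periodic. Swapping adjacent actions shows that it consists of threshold play followed by a constant run, and changing the last action shows that the run is short. The period is the order of a rotation. The argument relies on a one-dimensional state and a fixed learning rate, and we do not know whether it extends to larger games or to rates that vary with time.

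\end{document}
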